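\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\bl{\vdash}

\begin{document}

\title[]{Learning AMP Chain Graphs under Faithfulness: A Short Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subject of this paper is Pe\~na's algorithm for learning an Andersson-Madigan-Perlman (AMP) chain graph from a probability distribution that is faithful to it. We give a short proof that the output has the right adjacencies and triplexes and no semidirected cycle. The proof starts from the definition of separation and invokes no other result. We also show that the only non-local rule of the algorithm cannot be restricted to triangles, or to cycles of any bounded length.
\end{abstract}

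\maketitle

\section{Introduction}\label{sec:introduction}

Chain graphs (CGs) under the Andersson-Madigan-Perlman (AMP) interpretation \citep{AMP2001} can be learnt from independence queries by an algorithm of \citet{Pena2012,Pena2013}. The main theorem of \citet[Theorem 1]{Pena2013} states that, if the input distribution is faithful to a CG $G$, then the output is a CG that is triplex equivalent to $G$. We prove this theorem again, for the same algorithm and under the same assumption. The later sections of that paper concern marginal models, which we do not consider.

The simplest proof known to us is the original one. It has two laborious parts. First, the adjacencies are obtained from a local Markov property, whose derivation rests on \citet[Theorem 3]{AMP2001}, on \citet[Theorems 4.1 and 6.1]{Levitz2001} and on a calculation with the graphoid and composition properties. Second, semidirected cycles are excluded by examining fourteen configurations around a triangle, and then treating cycles of length three and longer cycles in turn \citep[Lemmas 5 and 6]{Pena2013}. The rules of the algorithm were later reused by \citet{SonntagPena2015} and \citet{Javidian2020}, and \citet[Lemmas 3--5]{Pena2018} adapts the same case analysis to a related procedure.

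We replace the first part by looking at the first directed edge of an open route (Lemma \ref{lem:adjacencies}). For the second part, we prove by induction that the marks placed by the algorithm propagate along unmarked edges (Lemma \ref{lem:slide}). This induction hypothesis determines how the nodes that triggered a rule are attached to the triangle. Hence there are no configurations to enumerate, each rule takes two or three lines, and cycles of all lengths are then excluded together.

Several ingredients are borrowed. The separators in Lemma \ref{lem:adjacencies} are essentially Pe\~na's, and Lemmas \ref{lem:soundness} and \ref{lem:triplexes} are his Lemmas 3 and 4 with condensed proofs. Lemma \ref{lem:slide} and its proof are modeled on \citet[Lemma 1]{Meek1995}, which concerns directed acyclic graphs. Meek's induction follows the ancestor relation, which is not available here because the marks may form cycles. We follow instead the order in which the marks are placed, as do \citet[Lemma 4.1]{Ali2005} and \citet[Lemma 5]{Pena2013}. Propagation statements have previously been deduced from triangle lemmas, see \citet[Corollary 4.1]{Ali2005} and \citet[proof of Lemma 7]{Pena2018}. The saving comes from proving propagation directly.

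Section \ref{sec:preliminaries} fixes the terminology. Section \ref{sec:amp} contains the algorithm, the proof, and a negative answer to Pe\~na's question of whether the cycle rule can be restricted to triangles.

\section{Preliminaries}\label{sec:preliminaries}

Graphs have a finite node set $V$, no loops, and at most one edge between two nodes, either directed or undirected. We identify a node with the set containing it. For $X \subseteq V$, we write $pa_G(X)$, $ne_G(X)$ and $ad_G(X)$ for the sets of nodes $A \notin X$ such that, for some $B \in X$, the graph $G$ has respectively the edge $A \ra B$, the edge $A - B$, and any edge between $A$ and $B$.

A \emph{route} is a sequence $V_0, \ldots, V_n$ of nodes, possibly with repetitions, in which consecutive nodes are adjacent. It is \emph{descending} if each of its edges is $V_i \ra V_{i+1}$ or $V_i - V_{i+1}$, and it is a \emph{cycle} if $V_n = V_0$. A descending cycle with a directed edge is \emph{semidirected}. A \emph{CG} is a graph without semidirected cycles. A cycle is \emph{chordless} if $n \geq 3$, the nodes $V_1, \ldots, V_n$ are distinct, and the only edges among them are those of the cycle. In particular, triangles are chordless.

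Three distinct nodes $A, B, C$ form an \emph{unshielded triple} if $B$ is adjacent to $A$ and $C$, and these two are not adjacent. The triple is a \emph{triplex} if its edges are
\begin{equation}\label{eq:triplex}
A \ra B \la C, \qquad A \ra B - C \qquad \text{or} \qquad A - B \la C.
\end{equation}
Graphs with the same adjacencies and triplexes are \emph{triplex equivalent}.

On a route $V_0, \ldots, V_n$, an occurrence $V_i$ with $0<i<n$ is \emph{head-no-tail} if $V_{i-1}, V_i, V_{i+1}$ has one of the forms in \eqref{eq:triplex}, where now $V_{i-1}$ and $V_{i+1}$ may be adjacent or equal. The route is \emph{$Z$-open} if, for every $0<i<n$, we have $V_i \in Z$ exactly when the occurrence $V_i$ is head-no-tail. For disjoint $X, Y, Z \subseteq V$, we write $X \perp_G Y | Z$ if the CG $G$ has no $Z$-open route from $X$ to $Y$. We write $X \perp_p Y | Z$ for conditional independence in a probability distribution $p$. If these two relations coincide, then $p$ is \emph{faithful} to $G$.

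Finally, let the \emph{rank} $r(A)$ of a node of a CG $G$ be the number of nodes with a descending route to $A$, including $A$ itself. An edge $A - B$ implies $r(A) = r(B)$. An edge $A \ra B$ implies $r(A) < r(B)$, because $B$ has no descending route to $A$. Thus, the ranks of two adjacent nodes determine the edge between them.

\section{Algorithm for Learning AMP CGs}\label{sec:amp}

Tables \ref{tab:algorithm} and \ref{tab:rules} restate the algorithm of \citet{Pena2013} with its original line numbers. We abbreviate $N_H(A) = ad_H(A) \cup ad_H(ad_H(A))$. Lines 1--8 find the adjacencies. Line 9 places marks, called \emph{blocks}, on edge ends. We write $A \bl B$ when $A$ and $B$ are adjacent and their edge has a block at $A$, whether or not it also has one at $B$. Such a block forbids an arrowhead at $A$. Blocks are never removed, so line 9 terminates.

\begin{table}[t]
\caption{Pe\~na's algorithm.}\label{tab:algorithm}
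\centering\small
\begin{tabular}{rl}
\hline
 & Input: A distribution $p$, faithful to an unknown CG $G$.\\
 & Output: A graph $H$.\\[4pt]
1 & Initialize $H$ to the complete undirected graph over $V$\\
2 & $l := 0$\\
3 & While $l \leq |V|-2$\\
4 & \quad For every ordered pair $A, B$ adjacent in $H$ with $|N_H(A) \setminus B| \geq l$\\
5 & \qquad If $A \perp_p B | S$ for some $S \subseteq N_H(A) \setminus B$ of size $l$\\
6 & \qquad\quad Store $S$ as $S_{AB}$ and $S_{BA}$\\
7 & \qquad\quad Delete $A - B$ from $H$\\
8 & \quad $l := l+1$\\
9 & Apply R1--R4, in any order, until they add no further block\\
10 & Direct an edge as $A \ra B$ if $A \bl B$ but not $B \bl A$; leave the rest undirected\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\caption{The rules used in line 9.}\label{tab:rules}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{0.62\textwidth}l}
\hline
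 & Antecedent & Blocks added\\
\hline
R1 & $A, B, C$ is an unshielded triple and $B \notin S_{AC}$ & $A \bl B$, $C \bl B$\\
R2 & $A, B, C$ is an unshielded triple, $B \in S_{AC}$ and $A \bl B$ & $B \bl C$\\
R3 & $A \bl \cdots \bl B$ and an edge between $A$ and $B$ form a chordless cycle & $A \bl B$\\
R4 & $C, A, D$ is an unshielded triple, $A \in S_{CD}$, $C \bl B$, $D \bl B$, and $A$ is adjacent to $B$ & $A \bl B$\\
\hline
\end{tabular}
\end{table}

\subsection{Correctness of the Algorithm}\label{sec:correctness}

Fix a CG $G$, a distribution $p$ that is faithful to it, and an arbitrary execution of the algorithm. Ranks always refer to $G$.

\begin{lemma}\label{lem:adjacencies}
Lines 1--8 leave in $H$ exactly the adjacencies of $G$. An unshielded triple $A, B, C$ is a triplex of $G$ if and only if $B \notin S_{AC}$.
\end{lemma}

\begin{proof}
A route with a single edge is always open so, by faithfulness, no adjacency of $G$ is ever deleted. Let $A$ and $B$ be non-adjacent in $G$, and name them so that $r(B) \leq r(A)$. Put
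\[
W = \begin{cases} A \cup ne_G(A) & \text{if } r(B) = r(A),\\ A & \text{if } r(B) < r(A), \end{cases}
\qquad Z = (W \setminus A) \cup pa_G(W).
\]
The nodes in $W$ have rank $r(A)$, and those in $pa_G(W)$ have smaller rank. As $B$ is not adjacent to $A$, it follows in both cases that $A, B \notin Z$. Suppose that $G$ has a $Z$-open route $A = V_0, \ldots, V_n = B$.

\begin{description}
\item[Case 1] The route has no directed edge. Then $r(B) = r(A)$, so $V_1 \in ne_G(A) \subseteq Z$. Hence $V_1 \neq B$, and $V_1$ would have to be head-no-tail, which it is not.

\item[Case 2] Its first directed edge is $V_k \la V_{k+1}$. Either $k=0$, or $V_k$ is head-no-tail and thus a node of $Z$ of rank $r(A)$. Either way $V_k \in W$, so $V_{k+1} \in Z$. Hence $V_{k+1} \neq B$, and $V_{k+1}$ would have to be head-no-tail, which it is not.

\item[Case 3] Its first directed edge is $V_k \ra V_{k+1}$. Take the largest $m$ such that $V_k \ra \cdots \ra V_m$. Then $r(V_m) > r(A)$, so $V_m \neq B$ and $V_m \notin Z$. But $V_m$ is head-no-tail by the choice of $m$.
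\end{description}

Every case is contradictory, so $A \perp_G B | Z$ and thus $A \perp_p B | Z$. Since $|Z| \leq |V|-2$ and $Z \subseteq N_H(A) \setminus B$ throughout, the edge $A - B$ is deleted at the latest when $l = |Z|$.

The second claim holds because $A \perp_G C | S_{AC}$ by faithfulness, so that the route $A, B, C$ is not $S_{AC}$-open in $G$.
\end{proof}

\begin{lemma}\label{lem:soundness}
Every block $A \bl B$ satisfies $r(A) \leq r(B)$.
\end{lemma}

\begin{proof}
We check that each rule preserves this property, using Lemma \ref{lem:adjacencies} and the notation of Table \ref{tab:rules}. In R1, the triple is a triplex of $G$, so $r(A), r(C) \leq r(B)$. In R2, we have $r(A) \leq r(B)$, so $r(C) < r(B)$ would make the triple a triplex of $G$, contrary to $B \in S_{AC}$. For R3, use transitivity. In R4, $r(B) < r(A)$ would give $r(C), r(D) < r(A)$ and so the triplex $C \ra A \la D$, contrary to $A \in S_{CD}$.
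\end{proof}

\begin{lemma}\label{lem:triplexes}
The triplexes of the output $H$ are exactly those of $G$.
\end{lemma}

\begin{proof}
Let $A, B, C$ be a triplex of $G$, say with $A \ra B$ in $G$. Then R1 gives $A \bl B$ and $C \bl B$, and Lemma \ref{lem:soundness} excludes $B \bl A$. So the triple is a triplex of $H$.

Conversely, let $A, B, C$ be a triplex of $H$, say with $A \ra B$ in $H$. If it is not a triplex of $G$, then $B \in S_{AC}$ and R2 gives $B \bl C$. As $B \ra C$ is not in $H$, also $C \bl B$. Now R2 gives $B \bl A$, which contradicts $A \ra B$.
\end{proof}

From now on, $\bl$ refers to the blocks present at the end of line 9. We call an edge \emph{free}, and write $A \sim B$, if it has no block at either end at that point.

\begin{lemma}\label{lem:slide}
If $A \bl B \sim C$, then $A \bl C$.
\end{lemma}

\begin{proof}
We use two consequences of the rules.
\begin{itemize}
\item[(a)] If $X \bl Y \sim U$, then $X$ and $U$ are adjacent. Indeed, $X \neq U$, and if the triple were unshielded, then R1 would give $U \bl Y$ or R2 would give $Y \bl U$.
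\item[(b)] If $X \bl Y \bl U$ and $X$ is adjacent to $U$, then $X \bl U$. This is R3 for a triangle.
\end{itemize}

Suppose that the lemma fails, and choose a counterexample $A \bl B \sim C$ whose block $A \bl B$ was added as early as possible. By (a), $A$ and $C$ are adjacent. We do not have $A \bl C$, and $C \bl A$ would give $C \bl B$ by (b). So $C$ is joined to both $A$ and $B$ by free edges. The choice of the counterexample, followed by (a), now yields:
\begin{itemize}
\item[($*$)] If a block $D \bl A$ or $D \bl B$ was added before $A \bl B$, then $D \bl C$, and $D$ is adjacent to both $A$ and $B$.
\end{itemize}
Consider the rule that added $A \bl B$.

\begin{description}
\item[R1] It also gave $D \bl B$, where $A, B, D$ is unshielded. By (a), the triple $A, C, D$ is unshielded too. If $C \notin S_{AD}$, then R1 gives $A \bl C$. Otherwise, R4 gives $C \bl B$.

\item[R2] It used an earlier block $D \bl A$ with $D$ not adjacent to $B$, which ($*$) forbids.

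\item[R3] It used earlier blocks $A \bl \cdots \bl D \bl B$ on a chordless cycle. By ($*$), $D \bl C$ and $D$ is adjacent to $A$. So the cycle is a triangle, $A \bl D \bl C$, and (b) gives $A \bl C$.

\item[R4] It used earlier blocks $D \bl B$ and $E \bl B$, where $D, A, E$ is unshielded and $A \in S_{DE}$. By ($*$), $D \bl C$ and $E \bl C$. So R4 gives $A \bl C$.
\end{description}

Since $A \sim C$ and $B \sim C$, each possibility is contradictory.
\end{proof}

\begin{theorem}\label{the:main}
The output $H$ is a CG that is triplex equivalent to $G$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:adjacencies} and \ref{lem:triplexes}, we only have to exclude semidirected cycles. Suppose that $\rho$ is a shortest one in $H$. It repeats no node, since otherwise it would split into two shorter descending cycles, one of them with a directed edge. It has at least three nodes, since two nodes share at most one edge. A chord would also split $\rho$ into two shorter cycles, one of them semidirected: If the chord is directed, take the one that traverses it forwards, and otherwise take one that contains a directed edge of $\rho$. So $\rho$ is chordless.

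By line 10, every step of $\rho$ from a node $X$ to the next node $Y$ satisfies $X \bl Y$ or $X \sim Y$, and the directed edges are of the first kind.

\begin{description}
\item[Case 1] No edge of $\rho$ is free. Let $A \ra B$ be an edge of $\rho$. The rest of $\rho$ reads $B \bl \cdots \bl A$, so R3 gives $B \bl A$. This contradicts $A \ra B$.

\item[Case 2] Some edge of $\rho$ is free. Then $\rho$ has consecutive nodes $A \bl B \sim C$, and $A \bl C$ by Lemma \ref{lem:slide}. Being chordless, $\rho$ is the triangle $A, B, C, A$. Its last edge is not free, so $C \bl A \bl B$, and R3 gives $C \bl B$. This contradicts $B \sim C$.\qedhere
\end{description}
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Neither Lemma \ref{lem:slide} nor the exclusion of semidirected cycles refers to $p$ or $G$. Thus, the output is a CG even when the queries in line 5 are answered by statistical tests that make errors.

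The only step that needs R3 to have been applied to cycles longer than triangles is Case 1 in the proof of Theorem \ref{the:main}. \citet[Section 3.2]{Pena2013} leaves open whether the algorithm stays correct when R3 is restricted to triangles. The following example, which plays no part in the proof above, shows that no bound on the length of the cycles is enough.

\begin{example}
Let $n \geq 4$, and restrict R3 to cycles with fewer than $n$ nodes. Let $G$ consist of the undirected cycle $V_1 - \cdots - V_n - V_1$ and the edges $A \ra C$, $B - C$, $B - V_1$, $C - V_1$ and $C - V_2$. The case $n=4$ is drawn below.

\begin{center}
\begin{tabular}{c@{\qquad\qquad}c}
\begin{tikzpicture}[inner sep=1mm]
\node at (2.8,1.2) (A) {$A$};
\node at (0,1.2) (B) {$B$};
\node at (1.4,1.2) (C) {$C$};
\node at (0,0) (V1) {$V_1$};
\node at (1.4,0) (V2) {$V_2$};
\node at (1.4,-1.2) (V3) {$V_3$};
\node at (0,-1.2) (V4) {$V_4$};
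\draw[->] (A) -- (C);
\foreach \x/\y in {B/C,B/V1,C/V1,C/V2,V1/V2,V2/V3,V3/V4,V4/V1}
  \draw (\x) -- (\y);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (2.8,1.2) (A) {$A$};
\node at (0,1.2) (B) {$B$};
\node at (1.4,1.2) (C) {$C$};
\node at (0,0) (V1) {$V_1$};
\node at (1.4,0) (V2) {$V_2$};
\node at (1.4,-1.2) (V3) {$V_3$};
\node at (0,-1.2) (V4) {$V_4$};
\draw (B) -- (C);
\draw (C) -- (V2);
\foreach \x/\y in {A/C,V1/B,V1/C,V1/V2,V2/V3,V3/V4,V4/V1}
  \draw[->] (\x) -- (\y);
\end{tikzpicture}\\
$G$ & Output with R3 restricted
\end{tabular}
\end{center}

The triplexes of $G$ are $A, C, Y$ with $Y \in \{B, V_1, V_2\}$. So R1 gives $A \bl C$, $B \bl C$, $V_1 \bl C$ and $V_2 \bl C$. Closing these blocks under R2 adds exactly
\[
C \bl B, \qquad C \bl V_2 \bl V_3 \bl \cdots \bl V_n \bl V_1 \bl V_2 \qquad \text{and} \qquad V_1 \bl B.
\]
The only chordless cycles with fewer than $n$ nodes are the two triangles in $\{B, C, V_1, V_2\}$, so R4 and the restricted R3 can act only within this set. The blocks missing there are precisely $B \bl V_1$, $C \bl V_1$ and $V_2 \bl V_1$, and either rule needs one of these three in order to add another. Hence line 9 stops, and line 10 produces the directed cycle $V_1 \ra \cdots \ra V_n \ra V_1$.
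\end{example}

\end{document}
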